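\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\title{Parallelization Accelerates Piecewise Linear Optimization after $n^{1/3}$ Rounds:\\ Tight Adaptivity Bounds over the Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the adaptivity lower bound of Balkanski and Singer can be improved with functions of the kind they use. They minimize a $G$-Lipschitz convex function over an $n$-dimensional box of diameter $D$. They show that $r$ rounds of $\poly(n)$ queries leave error $\Omega(GD/\sqrt r)$ for $r$ up to about $n^{1/3}$, and their hard function is a maximum of $r+1$ affine pieces. Bubeck et al.\ later reached $\sqrt n$ rounds using infinitely many pieces.

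We show that, for maxima of polynomially many affine functions and $\eps\ge n^{-1/2}$, the number of rounds needed to reach error $\eps GD$ with queries in the box is
\[\tilde\Theta\big(\min\{\eps^{-2},\ n^{1/3}+\eps^{-1}\}\big).\]
Thus the optimal relative error falls abruptly from $n^{-1/6}$ to $n^{-1/3}$ at $n^{1/3}$ rounds, and then follows the rate $1/r$ until $\sqrt n$ rounds. To keep the rate $1/\sqrt r$ for $n^{1/3}\ll r\ll\sqrt n$, we show that $\exp(\tilde\Theta(r^2))$ pieces are necessary and sufficient. In contrast, the strongly convex lower bound $\tilde\Omega(G^2/(\lambda r))$ extends to about $\sqrt n$ rounds with only $O(r\log n)$ pieces and a quadratic term.
\end{abstract}

\section{Introduction}

This paper asks how long a convex function with a short description can resist parallel algorithms. We measure parallel time by \emph{adaptivity}: an algorithm submits $\poly(n)$ oracle queries at a time, and we count the rounds.

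Balkanski and Singer \cite{BS18} proved that, for about $n^{1/3}$ rounds, such an algorithm converges no faster than the subgradient method. Their hard function, like the earlier one of Nemirovski \cite{Nem94}, is a maximum of $r+1$ affine functions, so minimizing it is a small linear program. Bubeck, Jiang, Lee, Li and Sidford \cite{BJL19} extended the range to about $\sqrt n$ rounds. They did so by adding a \emph{wall}, which is a supremum of infinitely many affine functions.

This leaves open what happens after $n^{1/3}$ rounds for functions with few pieces, a class that includes linear feasibility and $\ell_\infty$ regression. The wall could be an artifact of the proof, or these functions could be easier than general ones.
\begin{center}
\emph{How many rounds does it take to minimize a maximum of polynomially many affine functions?}
\end{center}

\subsection{Main result}

As in the theorems of \cite{BS18}, the domain $\W\subset\R^n$ is a box with equal sides and Euclidean diameter $D$, and queries lie in $\W$. Let $\F_m$ be the class of maxima of at most $m$ affine functions, called \emph{pieces}, whose gradients have Euclidean norm at most $G$. Let $R(n,m,\eps)$ be the number of rounds needed to minimize every $f\in\F_m$ to error $\eps GD$. Tildes hide powers of $\log n$.

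\begin{theorem}\label{thm:main}
For $n\le m\le\poly(n)$ and $n^{-1/2}\le\eps\le1$,
\[R(n,m,\eps)=\tilde\Theta\big(\min\{\eps^{-2},\ n^{1/3}+\eps^{-1}\}\big).\]
\end{theorem}

The table compares this with the best earlier bounds that we know for the class, ignoring logarithms.
\begin{center}
\begin{tabular}{c|c|c|c}
accuracy & lower bound \cite{BS18} & upper bound \cite{NY83,BJL19} & Theorem~\ref{thm:main}\\\hline
$n^{-1/6}\le\eps\le 1$ & $\eps^{-2}$ & $\eps^{-2}$ & $\eps^{-2}$\\
$n^{-1/3}\le\eps\le n^{-1/6}$ & $n^{1/3}$ & $\min\{\eps^{-2},n^{1/3}\eps^{-2/3}\}$ & $n^{1/3}$\\
$n^{-1/2}\le\eps\le n^{-1/3}$ & $n^{1/3}$ & $n^{1/3}\eps^{-2/3}$ & $\eps^{-1}$
\end{tabular}
\end{center}

The new lower bound has the following explicit form. Here $Q$ is the number of queries per round and $s=\lceil\log_2(n^2Q)\rceil=O(\log n)$.

\begin{theorem}\label{thm:lower}
Let $k=(r+1)s\le\sqrt n/10$. For every $r$-adaptive algorithm there is $f\in\F_{k+1}$ on which, with probability at least $1-1/n$, the error is at least $GD/(30k)$.
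\end{theorem}

Next, we find the round at which parallelism starts to help, for every number of pieces.

\begin{theorem}\label{thm:pieces}
Let $m\ge n$, $\Lambda=\min\{\log m,n\}$ and $n^{-1/2}\le\eps\le1$. Then
\[\tilde\Omega\big(\min\{\eps^{-2},\ n^{1/3}+\sqrt\Lambda\}\big)\le R(n,m,\eps)\le\tilde O\big(n^{1/4}\eps^{-1/2}+\Lambda^{1/3}\eps^{-2/3}\big).\]
In particular, $R(n,m,\eps)=\tilde\Theta(\eps^{-2})$ if and only if $\eps^{-2}=\tilde O(n^{1/3}+\sqrt\Lambda)$.
\end{theorem}

So any polynomial extension of the range of the $1/\sqrt r$ lower bound in \cite{BS18} requires more than $\exp(n^{2/3})$ pieces. Their strongly convex lower bound, which also stops at $n^{1/3}$ rounds, behaves differently once the box is enlarged.

\begin{theorem}\label{thm:strong}
Let $G,\lambda>0$, let $\W$ have diameter $G/(2\lambda)$, and let $k=(r+1)s\le\sqrt n/10$. Consider the functions that are the sum of $\frac\lambda2\|x\|^2$ and a maximum of $k+1$ affine functions, and whose subgradients on $\W$ have norm at most $G$. For every $r$-adaptive algorithm there is such a function on which, with probability at least $1-1/n$, the error is at least $G^2/(128\lambda k)$.
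\end{theorem}

\paragraph{Some remarks.}
The lower bounds apply to randomized algorithms with a first-order oracle. The upper bounds use only exact function values, and $\poly(n)$ of them per round even when $m$ is exponential. We have not optimized this polynomial or the logarithms. The range $\eps\ge n^{-1/2}$ is the one in which the subgradient method is optimal among sequential methods, and we do not treat smaller $\eps$. For superpolynomial $m$, Theorem~\ref{thm:pieces} locates the threshold but does not give tight bounds beyond it.

\subsection{Technical overview}

In the function of \cite{Nem94,BS18}, each piece is lowered a little relative to the previous one, so that it stays hidden behind it. The offset must exceed the random fluctuation of an unknown piece at a query. The sum of the offsets is what limits the argument to $n^{1/3}$ rounds. To reduce the fluctuations, we move the problem into a corner of the box. There the $\ell_1$ distance to the corner is linear, so \emph{one} affine piece can act as a wall.

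The algorithm keeps a point $z$ that minimizes a barrier subject to all pieces seen so far being small. It queries random perturbations of a running average of these points. In each round, either $z$ moves far, which happens rarely, or the same queries describe $f$ near the next average, which then improves. The barrier keeps enough distance from the boundary for the perturbations.

The main difficulty is the choice of perturbation. Gaussian noise must be very small in coordinates near the boundary, and it gives only Theorem~\ref{thm:pieces}. For Theorem~\ref{thm:main} we use averages of random vertices of the box. These have larger variance, but they lie on a lattice, so a translate of their distribution is usually singular with respect to it. We replace the translation by a change in the biases of the random bits. Lemma~\ref{lem:shift}, the central step, shows that a function with few pieces barely distinguishes these two operations.

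\subsection{Related work}

Parallel lower bounds begin with \cite{Nem94}. Euclidean versions appear in \cite{BS18,WWS18} and other geometries in \cite{DG19}. For general Lipschitz functions, randomized smoothing takes $O(n^{1/4}/\eps)$ rounds \cite{DBW12}, which \cite{BJL19} improved to $\tilde O(n^{1/3}\eps^{-2/3})$. The idea of a wall is due to \cite{BJL19}. Lemma~\ref{lem:dense} below only adapts the constructions of \cite{Nem94,BS18,BJL19}, with a count of their pieces.

The closest work on few pieces is by Diakonikolas and Guzm\'an \cite{DG24}. They obtain $\tilde O(1/\eps)$ rounds when queries may lie at distance about $\eps\sqrt n$ outside a domain of unit size. They explain that this freedom is what lets them avoid the earlier lower bounds. We keep the queries in the box, as the proof in \cite{BS18} does. Our proof of Theorem~\ref{thm:lower} relies on this restriction.

Our algorithm is a level method \cite{LNN95} with the averaging of Lan's accelerated version \cite{Lan15}. Its exponent is that of acceleration with a ball oracle \cite{BJL19,CJJ20}. Reusing Gaussian samples at nearby points through a change of measure comes from \cite{BJL19}, and learning constraints from samples follows \cite{HW87,Cla95}. Lemma~\ref{lem:shift} is related in spirit to Kane's sensitivity bound for intersections of halfspaces \cite{Kan14}, although it does not use that result.

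\subsection{Adaptivity}

An algorithm is \emph{$r$-adaptive} if it makes $r$ rounds of at most $Q$ queries in $\W$ and then returns a point of $\W$. Each query may depend on the algorithm's coins and on the answers from earlier rounds. The \emph{error} of a point $x$ is $f(x)-f^\star$, where $f^\star=\min_\W f$. We fix $Q=n^{c}$ for any constant $c\ge16$. Then $R(n,m,\eps)$ is the least $r\ge1$ for which some $r$-adaptive algorithm has error at most $\eps GD$ with probability at least $2/3$ on every $f\in\F_m$.

A piece $\ell$ is \emph{active} at $x$ if $\ell(x)=f(x)$. The zeroth-order oracle returns $f(x)$. The first-order oracle also returns the lexicographically smallest gradient of an active piece. Our bounds on $R$ hold for both.

By translating and scaling, we assume from now on that
\[\W=[0,1]^n,\qquad G=1,\qquad D=\sqrt n.\]
We also assume that $n$ is sufficiently large. Logarithms are natural unless marked.

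\subsection{Paper organization}

Section~\ref{sec:hard} contains the lower bounds. Section~\ref{sec:alg} reduces the upper bounds to the existence of a suitable perturbation, which we call a probe. Section~\ref{sec:proof} constructs two probes, proves the main theorem, and treats strongly convex functions.

\section{The Construction of the Hard Families}\label{sec:hard}

Given $d\le n$, split the first $bd$ coordinates into $d$ consecutive groups of size $b=\lfloor n/d\rfloor\ge n/(2d)$. Let $w_j(x)\in[0,1]$ be the mean of $x$ over group $j$. The gradients of $w_1,\dots,w_d$ are orthogonal and have norm $1/\sqrt b$.

\subsection{The corner family}\label{sec:corner}

Let $k=(r+1)s\le\sqrt n/10$, $d=100k^2$ and $\delta=1/(2k)$. Draw $j_1,\dots,j_k$ independently and uniformly from $[d]$, and set
\[
f(x)=\sqrt b\cdot\max\Big\{W(x),\ \max_{i\in[k]}\big(-w_{j_i}(x)-i\delta\big)\Big\},
\qquad W(x)=\frac1{10k}\sum_{j=1}^dw_j(x)-2 .
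\]
All $k+1$ pieces have gradients of norm $1$. Let $x^\circ$ equal $1$ on the groups $j_1,\dots,j_k$ and $0$ elsewhere. Then $W(x^\circ)\le-1.9$, so
\begin{equation}\label{eq:opt}
f(x^\circ)=-(1+\delta)\sqrt b,\qquad\|x^\circ\|^2\le kb .
\end{equation}

\subsection{Two conditions for hardness}

We use the following form of the obfuscating oracle argument of \cite{Nem94,BS18}.

\begin{lemma}\label{lem:obf}
Let $f$ be determined by random variables $y_1,\dots,y_{r+1}$. For $t\in[r]$, let $f^t$ be a function determined by $y_1,\dots,y_t$. Suppose that the following hold for every fixed $x\in\W$.
\begin{itemize}
\item \textbf{Indistinguishability:} for each $t\in[r]$, conditioned on any $y_1,\dots,y_{t-1}$, the oracles for $f$ and $f^t$ agree at $x$ with probability at least $1-\beta$.
\item \textbf{Gap:} conditioned on any $y_1,\dots,y_r$, we have $f(x)\ge v$ with probability at least $1-\beta$.
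\end{itemize}
Then the output $x$ of any $r$-adaptive algorithm satisfies $f(x)\ge v$ with probability at least $1-(rQ+1)\beta$.
\end{lemma}
\begin{proof}
Fix the coins, and answer round $t$ according to $f^t$. In this run, the queries of round $t$ are determined by $y_1,\dots,y_{t-1}$, and the output by $y_1,\dots,y_r$. Except with probability $(rQ+1)\beta$, all answers agree with those of $f$ and the output has value at least $v$. On this event, induction on the rounds shows that the run on $f$ is the same run.
\end{proof}

\subsection{The hardness of the corner family}

\begin{lemma}\label{lem:corner}
For the random $f$ of Section~\ref{sec:corner}, the output $x$ of any $r$-adaptive algorithm satisfies $f(x)\ge-(1/2+\delta)\sqrt b$ with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
Let $I_t=\{(t-1)s+1,\dots,ts\}$ and $y_t=(j_i)_{i\in I_t}$. Let $f^t$ keep $W$ and the pieces $i\le ts$. Fix $t\le r+1$ and $x\in\W$. We omit the common factor $\sqrt b$. Since $x\ge0$, piece $i$ has value at most $-i\delta$.

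If $W(x)>0$, then $W$ is the only active piece of both $f$ and $f^t$, and $f(x)>0$.

Otherwise $\sum_jw_j(x)\le20k$, so at most $20k/\delta=40k^2<d/2$ groups have $w_j(x)\ge\delta$. With probability at least $1-2^{-s}$ over $y_t$, some $i\in I_t$ therefore has $w_{j_i}(x)<\delta$. This piece has value greater than $-(ts+1)\delta$. Hence no piece with index above $ts$ is active, and the maximum is at least $-(k+1)\delta=-1/2-\delta$.

So Lemma~\ref{lem:obf} applies with $\beta=2^{-s}$, and $(rQ+1)2^{-s}\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:corner} and \eqref{eq:opt}, with probability at least $1-1/n$ the error is at least
\[\frac{\sqrt b}2\ge\frac{\sqrt n}{20\sqrt2\,k}\ge\frac{\sqrt n}{30k}.\]
By averaging, the same holds for some fixed $f$.
\end{proof}

\subsection{The dense families}

Part (a) of the next lemma is the bound of \cite{BS18} up to logarithms. Part (b) uses a finite version of the wall of \cite{BJL19}, placed in a low dimension.

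\begin{lemma}\label{lem:dense}
Let $k=r+1$ and $\tau=\lceil4\sqrt{\log(nQ)}\rceil$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $d:=n\ge64\tau^4k^3$ and $m\ge k$.
\item[(b)] $d:=(26\tau^2k)^2\le n$ and $m\ge k+(78\tau k)^d$.
\end{itemize}
Then every $r$-adaptive algorithm has error at least $\sqrt n/(6\tau\sqrt k)$ with probability $1-o(1)$ on some $f\in\F_m$.
\end{lemma}
\begin{proof}
We use the variable $z=(2w(x)-\one)/\sqrt d$. It ranges over $[-d^{-1/2},d^{-1/2}]^d$, so $\|z\|\le1$. Put $\eta=\tau/\sqrt d$ and $\theta=1/(\tau\sqrt k)$. We construct a function of $z$ with unit gradients on which the error is at least $\theta/2$. Multiplying it by $\sqrt{bd}/2\ge\sqrt{n/8}$ gives unit gradients in $x$ and proves the lemma.

Let $y_1,\dots,y_k$ be a uniformly random orthonormal system in $\R^d$. A uniform unit vector $y$ in a subspace of dimension at least $d/2$ satisfies
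\begin{equation}\label{eq:cap}
\Pr\big[|y^\top u|>\eta\|u'\|\big]\le2e^{-d\eta^2/4}\le2(nQ)^{-4}
\end{equation}
for any fixed $u$, where $u'$ is the projection of $u$ on the subspace. The vector $k^{-1/2}\sum_iy_i$ is uniform on the sphere. So with probability $1-o(1)$, the point $z^\circ=-\theta\sum_iy_i$ has $\|z^\circ\|_\infty\le\theta\sqrt k\eta=d^{-1/2}$ and is feasible.

In both cases we show that $f(z^\circ)\le-\theta$. We also verify the conditions of Lemma~\ref{lem:obf} with $v=-\theta/2$ and $\beta=4k(nQ)^{-4}$. Averaging over $f$ then completes the proof. To verify the conditions, fix $t\le k$, $z$ and $y_1,\dots,y_{t-1}$. Each $y_i$ with $i\ge t$ is then a uniform unit vector orthogonal to $y_1,\dots,y_{t-1}$.

(a) Let $f(z)=\max_{i\le k}(y_i^\top z-3i\eta)$, and let $f^t$ keep the pieces $i\le t$. Clearly $f(z^\circ)\le-\theta$. With probability at least $1-\beta$, we have $|y_i^\top z|\le\eta$ for all $i\ge t$. Then piece $t$ exceeds all later pieces, and its value is at least $-4k\eta\ge-\theta/2$.

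(b) Here $\eta=1/(26\tau k)\le\theta$. Fix an $\eta$-net of the unit sphere with at most $(3/\eta)^d$ points. Let $\Omega_t$ be the set of net points $a$ with $|a^\top y_i|\le\eta$ for all $i\le t$. Define
\[f(z)=\max\Big\{\max_{i\le k}\,(y_i^\top z-9i\eta\theta),\ \max_{a\in\Omega_k}a^\top z-2\theta\Big\}.\]
Define $f^t$ in the same way, with $i\le t$ and $\Omega_{t-1}$. For $a\in\Omega_k$ we have $a^\top z^\circ\le k\eta\theta\le\theta$, so $f(z^\circ)\le-\theta$.

Write the component of $z$ orthogonal to $y_1,\dots,y_{t-1}$ as $\zeta e$, where $\zeta\ge0$ and $e$ is a unit vector orthogonal to $y_1,\dots,y_{t-1}$. Let $a^\circ$ be the lexicographically first maximizer of $a^\top z$ over $\Omega_{t-1}$. The net point nearest to $e$ lies in $\Omega_{t-1}$, so $a^{\circ\top}z\ge\zeta-\eta$. By \eqref{eq:cap}, with probability at least $1-\beta$,
\[|y_i^\top z|\le\eta\zeta\quad\text{and}\quad|y_i^\top a^\circ|\le\eta\qquad\text{for all }i\ge t.\]
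Then $a^\circ$ is also the first maximizer over $\Omega_k\subseteq\Omega_{t-1}$.

If $\zeta>4\theta$, then $a^{\circ\top}z-2\theta>\theta\ge\eta$, which exceeds all pieces $i\ge t$. If $\zeta\le4\theta$, then piece $t$ exceeds all later pieces, and its value is at least $-13k\eta\theta\ge-\theta/2$. In both cases the two oracles agree at $z$, and $f(z)\ge-\theta/2$.
\end{proof}

\section{The Probing Algorithm}\label{sec:alg}

Fix $m\ge n$ and $f=\max_i\ell_i\in\F_m$, and let $a_i$ be the gradient of $\ell_i$. We discard the pieces that are active nowhere in $\W$. A \emph{submaximum} of $f$ is the maximum $g$ of a nonempty subset of its pieces. The function $f-g$ is nonnegative and $2$-Lipschitz on $\R^n$. It vanishes somewhere in $\W$, so it is at most $2\sqrt n$ on $\W$. Throughout, $\Delta=\eps\sqrt n/9$, so that $1/9\le\Delta\le\sqrt n/9$.

\subsection{From values to pieces}

\begin{lemma}\label{lem:piece}
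There is a randomized \emph{piece oracle} that, given $x\in\W$, returns a piece $\ell$ of $f$ with $\ell(x)\ge f(x)-n^{-6}$. Except with probability $\sqrt n\,2^{-n}$, a call can be simulated by $n+1$ simultaneous value queries in $\W$.
\end{lemma}
\begin{proof}
Let $\kappa=n^{-7}$ and $x'=(1-2\kappa)x+\kappa U$, where $U$ is uniform in $\W$. The oracle returns a piece active at $x'$. This piece is within $2\|x-x'\|\le4\kappa\sqrt n\le n^{-6}$ of $f$ at $x$.

Let $\kappa'=\kappa2^{-n}/m^2$. Query $x'$ and the $n$ points obtained by adding $\kappa'$ to one coordinate. These values determine the active piece, unless some hyperplane $\{\ell_i=\ell_{i'}\}$ is within distance $\kappa'$ of $x'$. A unit normal has an entry of magnitude at least $n^{-1/2}$. So for each of the at most $m^2/2$ hyperplanes, this has probability at most $2\sqrt n\,\kappa'/\kappa$.
\end{proof}

\subsection{The definition of a probe}

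For $p\in(0,1)^n$, let
\[\|h\|_p^2=\sum_j\frac{h_j^2}{p_j(1-p_j)},\]
and let $\langle\cdot,\cdot\rangle_p$ be the corresponding inner product. The algorithm queries points $(x+P)/2$, where $P$ is a random point of the box with mean $p$. We need a submaximum that fits $f$ at these points to remain a good fit when $x$ moves.

\begin{definition}
Let $0<\gamma\le1$. A \emph{$\gamma$-probe} assigns to each $p\in(0,1)^n$ a random point $P\in\W$ with mean $p$, such that the following hold for every $f\in\F_m$.
\begin{itemize}
\item \textbf{Accuracy:} $\E f(P)\le f(p)+\Delta$.
\item \textbf{Transfer:} let $g$ be a submaximum of $f$, and let $x,x+h\in\W$ with $\|h\|_p^2\le n\gamma^3$ and $\|h\|_\infty\le\gamma$. Put $\psi(w)=(f-g)\big(\frac{x+w}2\big)$. If $\E[\psi(P)^2]\le n^{-10}$, then $\E\psi(P+h)\le\gamma\Delta$.
\end{itemize}
\end{definition}

The function $\psi$ is nonnegative and $1$-Lipschitz, and both $\psi(P)$ and $\psi(P+h)$ are at most $2\sqrt n$.

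\subsection{The construction of the algorithm}

\begin{lemma}\label{lem:alg}
If there is a $\gamma$-probe with $1/\gamma\le\poly(n)$, then $R(n,m,\eps)=O(\gamma^{-1}\log^2n)$.
\end{lemma}

We prove this lemma in the rest of the section. Let $x^\star$ be a minimizer, and let $u=(1-2/n)x^\star+\one/n$. Then $u\in[1/n,1-1/n]^n$ and $f(u)\le f^\star+\Delta$. Assume for now that we know a level
\[v\in[f^\star+\Delta,\ f^\star+2\Delta].\]

A \emph{phase} takes a point $p\in(0,1)^n$. It uses the probe $P$ at $p$ and the potential
\[\phi(w)=\|w-p\|_p^2-\sum_j\log\big(w_j(1-w_j)\big),\qquad w\in(0,1)^n .\]
It starts with $x=p$, an empty set $S$ of pieces, and $z=\arg\min\phi$. It repeats the following round until $\lceil1/\gamma\rceil$ rounds have been accepted.
\begin{enumerate}
\item Let $\bar x=(1-\gamma)x+\gamma z$. Call the piece oracle at $(\bar x+P)/2$ for $n^{14}$ independent copies of $P$, and add the answers to $S$.
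\item Let $z'=\arg\min\{\phi(w):\ell(w)\le v\text{ for all }\ell\in S\}$.
\item If $\|z'-z\|_p^2\le n\gamma$, \emph{accept} the round and set $x\leftarrow(1-\gamma)x+\gamma z'$.
\item In either case, set $z\leftarrow z'$.
\end{enumerate}
The phase returns $p^+=(x+p)/2$. The point $u$ is always feasible in step 2. Since $\phi$ is strictly convex and tends to infinity at the boundary, $z'$ is well defined.

\begin{lemma}\label{lem:length}
If $\|u-p\|_p^2\le2n$, then the phase has $O(\gamma^{-1}\log n)$ rounds, and $\|u-p^+\|_{p^+}^2\le2n$.
\end{lemma}
\begin{proof}
At all times, $0\le\phi(z)\le\phi(u)\le2n+n\log(2n)$. The point $z'$ is feasible for the problem that $z$ solves, so $\nabla\phi(z)^\top(z'-z)\ge0$. By convexity of the logarithmic term,
\[\phi(z')\ge\phi(z)+\|z'-z\|_p^2.\]
Each rejected round thus raises $\phi(z)$ by more than $n\gamma$. There are at most $(2+\log(2n))/\gamma$ such rounds.

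For the second claim, we use the identity
\begin{equation}\label{eq:chi}
\|u-w\|_w^2=\sum_j\Big(\frac{u_j^2}{w_j}+\frac{(1-u_j)^2}{1-w_j}\Big)-n .
\end{equation}
For each point $z$ of the phase, the optimality condition $\nabla\phi(z)^\top(u-z)\ge0$ gives
\[\sum_j\Big(\frac{u_j}{z_j}+\frac{1-u_j}{1-z_j}\Big)-2n\le2\langle z-p,u-z\rangle_p\le\tfrac12\|u-p\|_p^2\le n .\]
Since $u\in[0,1]^n$, \eqref{eq:chi} yields $\|u-z\|_z^2\le2n$. The right side of \eqref{eq:chi} is convex in $w$, and $p^+$ is a convex combination of $p$ and these points $z$. The claim follows.
\end{proof}

We use the $\eps$-net theorem \cite{HW87}. In a range space of VC dimension $d$, an i.i.d.\ sample of size $O(\frac d\eta\log\frac d\eta+\frac1\eta\log\frac1\beta)$ meets every range of measure greater than $\eta$, with probability at least $1-\beta$.

\begin{lemma}\label{lem:progress}
Let $E=\max\{f(p)-v,0\}$. Except with probability $e^{-n}$ per round,
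\[f(p^+)-v\le\tfrac34E+\tfrac32\Delta .\]
\end{lemma}
\begin{proof}
Given the past, the answers in a round are i.i.d.\ affine functions, which we view as points of $\R^{n+1}$. The ranges $\{\ell:\ell(w)>v\}$, for $w\in\R^n$, are halfspaces and have VC dimension at most $n+2$. Except with probability $e^{-n}$, the sample meets all ranges of measure greater than $n^{-12}$. Assume that it does so in every round. The sample misses the range of $z'$, so a fresh answer satisfies $\ell(z')\le v$ with probability at least $1-n^{-12}$.

Let $g$ be the maximum of all pieces $\ell$ of $f$ with $\ell(z')\le v$. This set of pieces contains $S$, so it is nonempty. For a fresh copy of $P$, Lemma~\ref{lem:piece} gives
\[\E\Big[(f-g)\Big(\frac{\bar x+P}2\Big)^2\Big]\le n^{-12}+4n\cdot n^{-12}\le n^{-10}.\]

Let $F(x)=\E f((x+P)/2)$. In an accepted round, the new point is $x'=\bar x+h$ with $h=\gamma(z'-z)$. Thus $\|h\|_p^2\le n\gamma^3$ and $\|h\|_\infty\le\gamma$. We apply transfer, then convexity of $g$ together with $g\le f$, and then accuracy:
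\begin{align*}
F(x')&\le\E g\Big(\frac{(1-\gamma)x+\gamma z'+P}2\Big)+\gamma\Delta\\
&\le(1-\gamma)F(x)+\frac\gamma2\big(g(z')+\E f(P)\big)+\gamma\Delta\\
&\le(1-\gamma)F(x)+\gamma A,\qquad\text{where }A=\frac{v+f(p)}2+\frac32\Delta .
\end{align*}
Initially $F(p)\le f(p)+\Delta/2\le A+E/2$. After $\lceil1/\gamma\rceil$ accepted rounds, $F(x)\le A+E/4$. Finally, $f(p^+)\le F(x)$ by Jensen's inequality, and $A-v\le E/2+\frac32\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
Start from the center $p=\one/2$, where $\|u-p\|_p^2\le n$ and $E\le\sqrt n$. Run $\lceil4\log n\rceil$ phases, each starting from the output of the last. By Lemma~\ref{lem:length}, this takes $O(\gamma^{-1}\log^2n)$ rounds. By Lemma~\ref{lem:progress}, with probability $1-o(1)$ the final point has value at most
\[v+(3/4)^{4\log n}\sqrt n+6\Delta\le f^\star+9\Delta=f^\star+\eps\sqrt n .\]

To remove the assumption on $v$, first query the center. Then run the algorithm in parallel for the levels $v=f(\one/2)+(1-i)\Delta$ with $0\le i\le\lceil\sqrt n/\Delta\rceil$, one of which is valid. Discard any run that exceeds the round bound or meets an infeasible problem in step 2. In one last round, evaluate the outputs and return the best. By Lemma~\ref{lem:piece}, each round uses $O(n^{15.5})\le Q$ value queries, and all simulations succeed with probability $1-o(1)$.
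\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

It remains to construct probes. We use two standard inequalities. First, if $m$ random variables satisfy $\E e^{tX_i}\le e^{t^2\sigma^2/2}$ for all $t$, then $\E\max_iX_i\le\sigma\sqrt{2\log m}$. The second is Bernstein's inequality. Let $X$ be a sum of independent centered variables, each of magnitude at most $K$, with total variance at most $\sigma^2$. Then
\[\Pr\big[|X|>\sigma\sqrt{2t}+Kt/3\big]\le2e^{-t}.\]

\subsection{The vertex probe}

Let $L=\log(mn)$. Let $P$ be the average of $N$ independent random vertices of $\W$, each having independent coordinates and mean $p$.

\begin{lemma}\label{lem:shift}
Let $g$ be a submaximum of $f$, let $x,x+h\in\W$, and let $\psi(w)=(f-g)(\frac{x+w}2)$. Suppose that
\[\|h\|_p^2\le1/N,\qquad\|h\|_\infty\le\gamma,\qquad\sigma:=\sqrt{\gamma/N}\ge n^{-2}.\]
If $\E[\psi(P)^2]\le n^{-10}$, then $\E\psi(P+h)\le50L\sigma$.
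\end{lemma}
\begin{proof}
We show that for every $\nu\in(0,1/2]$,
\begin{equation}\label{eq:tail}
\Pr\Big[\psi(P+h)>7\sigma\sqrt{L/\nu}\Big]\le8\nu L+4n^{-3}.
\end{equation}
This gives $\Pr[\psi(P+h)>t]\le392L^2\sigma^2/t^2+4n^{-3}$ for $t\ge20L\sigma$. Since $\psi(P+h)\le2\sqrt n$, integration then yields
\[\E\psi(P+h)\le20L\sigma+20L\sigma+8n^{-5/2}\le50L\sigma.\]

\emph{Removing large relative shifts.} Let $\bar h_j=h_j$ if $|h_j|\le\nu p_j(1-p_j)$, and let $\bar h_j=0$ otherwise. Then
\begin{equation}\label{eq:trunc}
\|h-\bar h\|^2\le\gamma\sum_{j:\,\bar h_j\ne h_j}|h_j|\le\frac\gamma\nu\|h\|_p^2\le\frac{\sigma^2}\nu .
\end{equation}

\emph{Changing the biases.} Let $p'=p+\bar h\in(0,1)^n$. Take independent uniform $U_{jt}\in[0,1]$ for $j\in[n]$ and $t\in[N]$. Let $Y_{jt}$ and $Y'_{jt}$ be the indicators of $U_{jt}\le p_j$ and $U_{jt}\le p'_j$. Set
\[P_j=\frac1N\sum_tY_{jt},\qquad P'_j=\frac1N\sum_tY'_{jt},\qquad\xi=P'-P-\bar h .\]
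The likelihood ratio of the law of $Y'$ to that of $Y$ has second moment
\[\prod_j\Big(1+\frac{\bar h_j^2}{p_j(1-p_j)}\Big)^N\le e^{N\|h\|_p^2}\le e .\]
By Cauchy--Schwarz, $\E\psi(P')\le2n^{-5}$. So $\psi(P')\le\sigma$ except with probability $2n^{-3}$.

Let $I$ be the first piece of $f$ active at $(x+P+\bar h)/2$. Let $I'$ be the first piece of $g$ that attains $g$ at $(x+P')/2$. Then $I$ depends only on $Y$, and $I'$ depends only on $Y'$. Since $P+\bar h=P'-\xi$,
\begin{equation}\label{eq:compare}
\psi(P+\bar h)\le(\ell_I-\ell_{I'})\Big(\frac{x+P'-\xi}2\Big)\le\psi(P')+\frac{|a_I^\top\xi|+|a_{I'}^\top\xi|}2 .
\end{equation}

We say that bit $(j,t)$ \emph{flips} if $Y_{jt}\ne Y'_{jt}$. This has probability $|\bar h_j|\le\gamma$. Let $\alpha=\sqrt{\gamma N/(\nu L)}$, and let $H_i=\{j:|a_{ij}|>\alpha\}$ be the set of \emph{heavy} coordinates of piece $i$. Since $\|a_i\|\le1$, we have $|H_i|\le\alpha^{-2}$ and $\sum_{j\in H_i}|a_{ij}|\le1/\alpha$.

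\emph{Light coordinates.} For fixed $i$, the quantity $\sum_{j\notin H_i}a_{ij}\xi_j$ is a sum of the independent centered terms $a_{ij}(Y'_{jt}-Y_{jt}-\bar h_j)/N$. Each has magnitude at most $\alpha/N=\sigma/\sqrt{\nu L}$, and their total variance is at most $\gamma/N=\sigma^2$. Apply Bernstein's inequality with $t=5L$ and take a union bound. Except with probability $2me^{-5L}\le2n^{-3}$, every piece $i$ satisfies
\[\Big|\sum_{j\notin H_i}a_{ij}\xi_j\Big|\le\sigma\sqrt{10L}+\tfrac53\sigma\sqrt{L/\nu}\le4\sigma\sqrt{L/\nu}.\]

\emph{Heavy coordinates.} Some piece may well have a flip in a heavy coordinate. We show that the two selected pieces usually do not.

Let $q_{jt}$ be the conditional probability, given $Y$, that bit $(j,t)$ flips. It is a function of $Y_{jt}$ alone, so these variables are independent. Moreover,
\[\E q_{jt}=|\bar h_j|\le\gamma,\qquad q_{jt}\le\frac{|\bar h_j|}{\min\{p_j,1-p_j\}}\le2\nu .\]
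Let $M_i=\sum_{j\in H_i}\sum_tq_{jt}$. Then $\E M_i\le N\gamma/\alpha^2=\nu L$. Since $e^y\le1+(e-1)y$ on $[0,1]$, we have $\E e^{M_i/(2\nu)}\le e^{(e-1)L/2}\le e^L$. Because $I$ is determined by $Y$,
\[\Pr[\text{some bit }(j,t)\text{ with }j\in H_I\text{ flips}]\le\E M_I\le\E\max_iM_i\le2\nu\log(me^L)\le4\nu L .\]
The same argument applies to $I'$, conditioning on $Y'$. Indeed, $\min\{p'_j,1-p'_j\}\ge\frac12\min\{p_j,1-p_j\}$, so the conditional flip probabilities are again at most $2\nu$.

If no bit with $j\in H_i$ flips, then $\xi_j=-\bar h_j$ on $H_i$. In that case
\[\Big|\sum_{j\in H_i}a_{ij}\xi_j\Big|\le\frac\gamma\alpha=\sigma\sqrt{\nu L}\le\sigma\sqrt{L/\nu}.\]

\emph{Conclusion.} Except with probability $8\nu L+4n^{-3}$, we have $\psi(P')\le\sigma$, and both $|a_I^\top\xi|$ and $|a_{I'}^\top\xi|$ are at most $5\sigma\sqrt{L/\nu}$. Since $\psi$ is $1$-Lipschitz, \eqref{eq:trunc} and \eqref{eq:compare} then give
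\[\psi(P+h)\le\sigma/\sqrt\nu+\sigma+5\sigma\sqrt{L/\nu}\le7\sigma\sqrt{L/\nu}.\]
This proves \eqref{eq:tail}.
\end{proof}

\begin{lemma}\label{lem:vertex}
If $L\le1/\eps$, there is a $\gamma$-probe with $1/\gamma\le n^{1/3}+450L/\eps$.
\end{lemma}
\begin{proof}
Take $N=\lceil\sqrt n\,(50L/\Delta)^3\rceil$ and $\gamma=(nN)^{-1/3}$. Then $n\gamma^3=1/N$ and
\[1/\gamma\le n^{1/3}+50L\sqrt n/\Delta=n^{1/3}+450L/\eps=O(n).\]
In particular, $\sigma=\sqrt n\,\gamma^2\ge n^{-2}$. Also $N\gamma=N^{2/3}n^{-1/3}\ge(50L/\Delta)^2$, which says that $50L\sigma\le\gamma\Delta$. So transfer follows from Lemma~\ref{lem:shift}.

By Hoeffding's lemma, $\E e^{ta_i^\top(P-p)}\le e^{t^2/(8N)}$. Since $N\ge N\gamma\ge(50L/\Delta)^2$, accuracy follows from
\[\E f(P)-f(p)\le\E\max_ia_i^\top(P-p)\le\sqrt{L/(2N)}\le\Delta .\qedhere\]
\end{proof}

\subsection{The Gaussian probe}

The second probe is weaker when there are few pieces, but it depends more mildly on $m$. Recall that $\Lambda=\min\{\log m,n\}$.

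\begin{lemma}\label{lem:gauss}
There is a $\gamma$-probe with $1/\gamma=O\big((n\log n)^{1/4}\eps^{-1/2}+\Lambda^{1/3}\eps^{-2/3}\big)$.
\end{lemma}
\begin{proof}
Let
\[T=5\sqrt{\log n},\qquad\rho^2=\min\Big\{\Big(\frac\Delta{2T}\Big)^{3/2}n^{-1/2},\ \frac{\Delta^2}\Lambda\Big\},\qquad\gamma=(\rho^2/n)^{1/3}\le1 .\]
Then $1/\gamma=\max\{(2Tn/\Delta)^{1/2},(n\Lambda/\Delta^2)^{1/3}\}$, which has the stated order. Also $2T\rho^2\le\gamma\Delta$.

Let $J=\{j:p_j(1-p_j)\ge\rho^2T^2\}$, and let $Z$ be a standard Gaussian vector. Put $\tilde P_j=p_j+\rho\sqrt{p_j(1-p_j)}\,Z_j$ for $j\in J$, and $\tilde P_j=p_j$ otherwise. Define $P$ in the same way, with each $Z_j$ clipped to $[-T,T]$. Then $|P_j-p_j|\le p_j(1-p_j)$, so $P\in\W$. Also $\E P=p$ and $\Pr[P\ne\tilde P]\le2ne^{-T^2/2}=2n^{-11.5}$.

Clipping a symmetric variable does not increase its moment generating function. So $\E f(P)-f(p)$ is at most $\frac\rho2\sqrt{2\log m}$. It is also at most $\E\|P-p\|\le\frac\rho2\sqrt n$. Hence it is at most $\rho\sqrt\Lambda\le\Delta$, which proves accuracy.

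For transfer, we have $\|h\|_p^2\le n\gamma^3=\rho^2$. Let $\bar h$ agree with $h$ on $J$ and vanish elsewhere. Then $\|h-\bar h\|\le\rho T\|h\|_p\le T\rho^2$. Let $\bar\psi=\min\{\psi,2\sqrt n\}$. This function is $1$-Lipschitz, and it equals $\psi$ at $P$ and at $P+h$. Thus
\[\E[\bar\psi(\tilde P)^2]\le n^{-10}+8n^{-10.5}\le2n^{-10}.\]
The likelihood ratio of the law of $\tilde P+\bar h$ to that of $\tilde P$ has second moment $\exp(\|\bar h\|_p^2/\rho^2)\le e$. By Cauchy--Schwarz, $\E\bar\psi(\tilde P+\bar h)\le3n^{-5}$. Since $\rho^2=\Omega(1/n)$,
\[\E\psi(P+h)\le T\rho^2+3n^{-5}+4n^{-11}\le2T\rho^2\le\gamma\Delta .\qedhere\]
\end{proof}

\subsection{Main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:dense}(a) gives $R=\tilde\Omega(\min\{\eps^{-2},n^{1/3}\})$. Next, suppose that $30(r+1)s<1/\eps$. Since $1/\eps\le\sqrt n$, Theorem~\ref{thm:lower} applies and shows that $r$ rounds do not suffice. So $R=\tilde\Omega(1/\eps)$. Both families have at most $n$ pieces. The lower bound follows because
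\[\min\{\eps^{-2},\ n^{1/3}+\eps^{-1}\}\le\min\{\eps^{-2},n^{1/3}\}+\eps^{-1}.\]

The piece oracle supplies $n^{-6}$-subgradients of norm at most $1$, so the projected subgradient method gives $R=O(\eps^{-2})$. If $L>1/\eps$, this is $O(L/\eps)$. Otherwise, Lemmas~\ref{lem:alg} and~\ref{lem:vertex} give
\[R=O\big((n^{1/3}+L/\eps)\log^2n\big).\]
Finally, $L=O(\log n)$ because $m\le\poly(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pieces}]
The upper bound follows from Lemmas~\ref{lem:alg} and~\ref{lem:gauss}. For a suitable constant $C$, Lemma~\ref{lem:dense}(a) applies when $r+1\le n^{1/3}/\log^Cn$, and Lemma~\ref{lem:dense}(b) applies when $r+1\le\sqrt\Lambda/\log^Cn$. In both cases the error exceeds $\eps\sqrt n$ if also $r+1\le\eps^{-2}/\log^Cn$. This proves the lower bound. Together with $R=O(\eps^{-2})$, it proves the ``if'' part of the last claim.

Conversely, suppose that $R=\tilde\Omega(\eps^{-2})$. The upper bound forces $\eps^{-2}=\tilde O(n^{1/4}\eps^{-1/2})$ or $\eps^{-2}=\tilde O(\Lambda^{1/3}\eps^{-2/3})$. These give $\eps^{-2}=\tilde O(n^{1/3})$ and $\eps^{-2}=\tilde O(\sqrt\Lambda)$, respectively.
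\end{proof}

\subsubsection*{Strongly convex functions}

The point $x^\circ$ of Section~\ref{sec:corner} is close to a corner of the box, so a quadratic centered at that corner costs little.

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Let $f$ be the corner function, and let $\hat f(x)=f(x)+\|x\|^2/(2\sqrt n)$. This function is $\lambda_0$-strongly convex with $\lambda_0=n^{-1/2}$. Its subgradients on $\W$ have norm at most $G_0=2$, and $\W$ has diameter $G_0/(2\lambda_0)$.

An oracle for $\hat f$ can be simulated from one for $f$. By Lemma~\ref{lem:corner}, with probability at least $1-1/n$ the output satisfies $\hat f(x)\ge f(x)\ge-(1/2+\delta)\sqrt b$. By \eqref{eq:opt} and $k\sqrt b\le\sqrt n/10$,
\[\hat f(x^\circ)\le-(1+\delta)\sqrt b+\frac{kb}{2\sqrt n}\le-(0.95+\delta)\sqrt b .\]
So the error is at least
\[0.45\sqrt b\ge\frac{\sqrt n}{32k}=\frac{G_0^2}{128\lambda_0k}.\]
By averaging, this holds for some fixed $f$. Scaling the argument and the value gives any $G$ and $\lambda$. Translating the box changes the quadratic by an affine function, which we absorb into the pieces.
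\end{proof}

\end{document}
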